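\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ten}{\otimes}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tomography of quantum Markov chains without the Petz map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Yu proved that learning a quantum Markov chain on $\cH_A\ten\cH_B\ten\cH_C$ takes
$\tilde\Theta((d_A^2+d_C^2)d_B^2/\delta)$ copies for infidelity $\delta$, and
$\tilde\Theta((d_A^2+d_C^2)d_B^2/\epsilon^2)$ copies for trace distance $\epsilon$.
Their proof rests on a perturbation analysis of the Petz recovery map.

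We give a short proof with no matrix perturbation estimates. Following Kim, we apply strong subadditivity to the average of two Markov chains. Doing this for suitable tensor powers shows that the infidelity of the chains is at most $16$ times the larger infidelity of their marginals on $AB$ and $BC$. Hence any Markov chain that fits the measured marginals is a good estimate. For chains with $m$ parties, the same argument lowers the dependence on $m$ from $\tilde O(m^2)$ to $\tilde O(m)$.
\end{abstract}

\section{Introduction}

A general quantum state of dimension $d$ can be learned to trace distance $\epsilon$ from $\Theta(d^2/\epsilon^2)$ copies, and from no fewer \cite{HHJ,OW}. On a composite system $d$ is the product of the local dimensions, so one looks for classes of states whose cost is set by small subsystems.

Quantum Markov chains are the basic example. They are the states $\rho_{ABC}$ with the following equivalent properties \cite{Petz,HJPW}.
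\begin{itemize}
\item The conditional mutual information vanishes:
\begin{equation}\label{eq:markov}
I(A:C|B)_\rho:=S(\rho_{AB})+S(\rho_{BC})-S(\rho_B)-S(\rho_{ABC})=0 .
\end{equation}
\item Some channel from $B$ to $BC$ maps $\rho_{AB}$ to $\rho_{ABC}$.
\item The Petz map does so: $\rho_{ABC}=XX^\dagger$ with $X=\rho_{BC}^{1/2}\rho_B^{-1/2}\rho_{AB}^{1/2}$.
\end{itemize}
We use only \eqref{eq:markov}. It follows at once from either of the other properties, since a recovery channel forces $I(A:BC)_\rho=I(A:B)_\rho$ by data processing.

Gao and Yu \cite{GY22} determined the sample complexity of this class by starting from the third property. They perturb the three factors of $X$ in turn and compute each error in the Hilbert--Schmidt norm, where the inverse square roots have to cancel. Further lemmas translate between that norm, the fidelity and the trace distance. The journal version \cite{GY25} also proceeds through continuity of the Petz map, and recent work on testing \cite{SST} quotes the resulting estimate.

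An earlier idea is due to Kim \cite{Kim}. By applying strong subadditivity to $(\rho+\sigma)/2$, he showed that two approximate Markov chains with equal marginals are close. He treats marginals at trace distance $t$ by continuity of the conditional entropy, which for exact chains gives
$\|\rho-\sigma\|_1^2=O(t\log(d/t))$. This bound depends on the dimension and loses a square root. In tomography it leads to the rate $\epsilon^{-4}$ in place of $\epsilon^{-2}$.

For classical Bayesian networks, the distance between two distributions is known to be controlled by local marginals. See Daskalakis and Pan \cite{DP} for the Hellinger distance, and Ding, Daskalakis and Feizi \cite{DDF} for the Jensen--Shannon divergence.

\subsection{Our results}

We answer the following question affirmatively.

\vspace{1mm}
\emph{Can the optimal sample complexity be read off directly from the entropy identity \eqref{eq:markov}?}
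\vspace{1mm}

Sample complexity means the least number of copies from which some measurement reaches the required accuracy with probability at least $2/3$, for every state in the class. We assume $d_Ad_Bd_C\ge2$. The first theorem is the main theorem of \cite{GY22}. Its explicit form is given in Section~\ref{sec:tri}.

\begin{thm}[Gao and Yu]\label{main}
Let $D=(d_A^2+d_C^2)d_B^2$. Tomography of quantum Markov chains on $\cH_A\ten\cH_B\ten\cH_C$ has sample complexity $\tilde\Theta(D/\delta)$ for infidelity $\delta$, and $\tilde\Theta(D/\epsilon^2)$ for trace distance $\epsilon$.
\end{thm}

Our proof keeps Kim's first step and changes what follows it in two ways. First, we keep the entropy differences of the marginals grouped as Jensen--Shannon divergences. Known inequalities compare these with the fidelity, independently of the dimension. Second, because the dimension has disappeared, the familiar tensor power trick applies. It turns a bound at a single constant accuracy into a linear bound at all accuracies.

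The complete argument is Section~\ref{sec:cont}. It needs strong subadditivity and textbook properties of the fidelity, but no description of the equality case of strong subadditivity. Theorem~\ref{main} then follows from the same results on unrestricted tomography that \cite{GY22} uses. The lower bound is the same immediate reduction as there.

Along a longer chain, the divergences add. The norm estimate of \cite{GY22} adds square roots of infidelities, which puts a factor $m^2$ in their Theorem~4. We save a factor $m$, up to logarithms.

\begin{thm}\label{multi}
An $m$-partite quantum Markov chain with local dimensions $d_1,\dots,d_m$ can be learned to infidelity $\delta$ from $\tilde O(m\max_i d_i^2d_{i+1}^2/\delta)$ copies.
\end{thm}

Our estimate is itself a Markov chain. It is defined by a minimization, and we make no claim about running time. We do not reprove the continuity of the Petz map at non-Markov states, which \cite{GY22} also uses for a separate result on testing conditional independence.

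\section{Preliminaries}

All Hilbert spaces are finite dimensional, and states may be singular.

\subsection{Norms and fidelity}

The fidelity is $F(\rho,\sigma)=\tr|\rho^{1/2}\sigma^{1/2}|$, and the infidelity is $1-F$. We use the following standard facts \cite{NC,FvdG}.
\begin{itemize}
\item $F$ is multiplicative under tensor products, and $\sqrt{1-F}$ is a metric (the Bures distance divided by $\sqrt2$).
\item There are purifications $\psi,\varphi$ of $\rho,\sigma$ with $|\langle\psi|\varphi\rangle|=F(\rho,\sigma)$ (Uhlmann).
\item There is a measurement whose outcome distributions $p,q$ on $\rho,\sigma$ satisfy $\sum_y\sqrt{p_yq_y}=F(\rho,\sigma)$ (Fuchs and Caves).
\item The trace distance satisfies
\begin{equation}\label{eq:fvdg}
1-F(\rho,\sigma)\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{2(1-F(\rho,\sigma))}.
\end{equation}
\end{itemize}

\subsection{Entropy}

Let $S(\rho)=-\tr\rho\log_2\rho$. Strong subadditivity \cite{LR} says that $I(A:C|B)_\tau\ge0$ for every state $\tau_{ABC}$. The Jensen--Shannon divergence is
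\[
J(\rho,\sigma)=S\Big(\frac{\rho+\sigma}{2}\Big)-\frac{S(\rho)+S(\sigma)}{2}.
\]
It is the mutual information between a fair bit and a system prepared in $\rho$ or $\sigma$ according to that bit. It is therefore nonnegative, and it does not increase when a channel is applied to both states \cite[Chapter~11]{NC}.

The binary entropy $h(t)=-t\log_2t-(1-t)\log_2(1-t)$ is increasing on $[0,\frac12]$. It satisfies $h(t)\le t\log_2(e/t)$, and also $h(t)\le2\sqrt{t(1-t)}$ \cite{Lin}.

\subsection{Previous results}

The next two lemmas concern arbitrary states of dimension $d$.

\begin{lemma}\label{upper}
Let $0<\eta\le\frac12$. A state of dimension $d$ can be estimated to infidelity $\eta$
\begin{enumerate}
\item[(a)] from $O(d^2\ln(d/\eta)/\eta)$ copies, with probability at least $5/6$ \cite[Eq.~(14)]{HHJ};
\item[(b)] from $O(d^2/\eta^2)$ copies, with probability at least $5/6$, by the trace distance bound of \cite{OW} and \eqref{eq:fvdg};
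\item[(c)] from $O((d^2+\ln(1/\gamma))/\eta)$ copies, with probability at least $1-\gamma$ \cite[Theorem~1.3]{PSTW}.
\end{enumerate}
\end{lemma}

Part (c) is more recent than \cite{GY22} and is not needed for Theorem~\ref{main}.

\begin{lemma}[{\cite[Theorem~3]{HHJ}}]\label{lower}
For $d\ge2$ and $0<\epsilon\le\frac14$, estimating every state of dimension $d$ to trace distance $\epsilon$ with probability at least $2/3$ requires $\Omega(d^2/\epsilon^2)$ copies.
\end{lemma}

\section{Continuity of a Markov chain in its marginals}\label{sec:cont}

\subsection{Useful lemmata}

The first lemma is Kim's averaging step \cite{Kim}, written in terms of $J$.

\begin{lemma}\label{subadd}
If $\rho$ and $\sigma$ are quantum Markov chains on $ABC$, then
\[
J(\rho,\sigma)\le J(\rho_{AB},\sigma_{AB})+J(\rho_{BC},\sigma_{BC}).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:markov}, the entropies of $\rho$ and of $\sigma$ cancel in
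\[
J(\rho_{AB},\sigma_{AB})+J(\rho_{BC},\sigma_{BC})-J(\rho_B,\sigma_B)-J(\rho,\sigma)
=I(A:C|B)_{(\rho+\sigma)/2}.
\]
The right side is nonnegative, and so is $J(\rho_B,\sigma_B)$.
\end{proof}

The second lemma is known. The lower bound follows from \cite{FvdG} and Holevo's bound, and the upper bound is \cite[Eq.~(26)]{RFZ}. We include the proof.

\begin{lemma}\label{compare}
For any two states with fidelity $F=F(\rho,\sigma)$,
\[
1-F\le J(\rho,\sigma)\le h\Big(\frac{1-F}{2}\Big).
\]
\end{lemma}
\begin{proof}
Take purifications with overlap $F$. Their equal mixture has eigenvalues $(1\pm F)/2$, so their divergence is $h((1-F)/2)$. Discarding the purifying system gives the upper bound.

Next, measure both states so that the outcome distributions satisfy $\sum_y\sqrt{p_yq_y}=F$. Then $J(\rho,\sigma)$ is at least the mutual information between the fair bit and the outcome, which is
\[
1-\sum_{y:\,p_y+q_y>0}\frac{p_y+q_y}{2}\,h\Big(\frac{p_y}{p_y+q_y}\Big)
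\ge1-\sum_y\sqrt{p_yq_y}=1-F.\qedhere
\]
\end{proof}

\subsection{Continuity in terms of infidelity}

\begin{theorem}\label{cont}
Let $\rho$ and $\sigma$ be quantum Markov chains on $ABC$. If
$F(\rho_{AB},\sigma_{AB})\ge1-\eta$ and $F(\rho_{BC},\sigma_{BC})\ge1-\eta$ for some $\eta>0$, then
\[
F(\rho,\sigma)\ge1-16\eta .
\]
\end{theorem}
\begin{proof}
We may assume $\eta\le\frac1{16}$. Put $k=\lfloor1/(16\eta)\rfloor\ge1$. Entropy is additive, so $\rho^{\ten k}$ and $\sigma^{\ten k}$ are Markov chains on $A^kB^kC^k$. Their marginals on $A^kB^k$, and those on $B^kC^k$, have fidelity at least $(1-\eta)^k\ge1-\frac1{16}$. Lemmas~\ref{subadd} and~\ref{compare} give
\[
1-F(\rho,\sigma)^k\le J(\rho^{\ten k},\sigma^{\ten k})\le2h\big(\tfrac1{32}\big)\le\tfrac1{16}\log_2(32e)\le\tfrac12 .
\]
Since $(1+\frac1k)^k\ge2$, we conclude that $F(\rho,\sigma)\ge2^{-1/k}\ge1-\frac1{k+1}\ge1-16\eta$.
\end{proof}

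The Petz map analysis of \cite{GY22,GY25} gives this statement with $18$ in place of $16$.

\section{Quantum Markov chain tomography}

\subsection{Tripartite quantum Markov chain}\label{sec:tri}

\noindent\textbf{Theorem \ref{main}} (explicit form).
\emph{Let $D=(d_A^2+d_C^2)d_B^2$ and $d=d_Ad_Bd_C\ge2$. There are absolute constants $c_1,c_2>0$ such that the sample complexity $n$ satisfies}
\begin{align*}
c_1\frac{D}{\delta}&\le n\le c_2\min\Big\{\frac{D\ln(d/\delta)}{\delta},\ \frac{D}{\delta^2}\Big\}
&&\text{\emph{for infidelity }}\delta,\\
c_1\frac{D}{\epsilon^2}&\le n\le c_2\min\Big\{\frac{D\ln(d/\epsilon)}{\epsilon^2},\ \frac{D}{\epsilon^4}\Big\}
&&\text{\emph{for trace distance }}\epsilon.
\end{align*}
\emph{The upper bounds hold for all $\delta,\epsilon\in(0,1)$, and the lower bounds for $\delta\le\frac1{32}$ and $\epsilon\le\frac14$.}

\begin{proof}
Let $\rho$ be the unknown chain, and put $\eta=\delta/64$. The algorithm has two steps.
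\begin{itemize}
\item From separate batches of copies, obtain estimates $\alpha$ of $\rho_{AB}$ and $\beta$ of $\rho_{BC}$. Use Lemma~\ref{upper}(a) or (b), so that each has infidelity at most $\eta$ with probability at least $5/6$.
\item Output a Markov chain $\hat\rho$ that minimizes
\[
L(\sigma)=\max\{1-F(\sigma_{AB},\alpha),\ 1-F(\sigma_{BC},\beta)\}
\]
among all Markov chains $\sigma$.
\end{itemize}
A minimizer exists because \eqref{eq:markov} defines a compact set and $L$ is continuous. Ties may be broken lexicographically.

With probability at least $2/3$ we have $L(\rho)\le\eta$, and then also $L(\hat\rho)\le\eta$. By the triangle inequality for $\sqrt{1-F}$, the marginals of $\rho$ and $\hat\rho$ have infidelity at most $4\eta$ on both $AB$ and $BC$. Theorem~\ref{cont} yields
\[
1-F(\rho,\hat\rho)\le64\eta=\delta .
\]
The squared dimensions of $AB$ and $BC$ sum to $D$, so parts (a) and (b) of Lemma~\ref{upper} give the two upper bounds for infidelity. For trace distance, take $\delta=\epsilon^2/2$ and use \eqref{eq:fvdg}.

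For the lower bound we argue as in \cite{GY22}. By symmetry, assume $d_A\ge d_C$. Then $d_Ad_B\ge2$ and $d_A^2d_B^2\ge D/2$. For every state $\omega_{AB}$, the state $\omega_{AB}\ten I_C/d_C$ is a Markov chain. So a learner for Markov chains also learns $\omega_{AB}$: append $I_C/d_C$ to each copy, and trace $C$ out of the estimate. Lemma~\ref{lower} gives $n=\Omega(D/\epsilon^2)$. By \eqref{eq:fvdg}, infidelity $\delta$ implies trace distance at most $\sqrt{2\delta}$, which gives $n=\Omega(D/\delta)$.
\end{proof}

\begin{rem}
The proof shows that $1-F(\rho,\hat\rho)\le64L(\rho)$ for every pair of outcomes $\alpha,\beta$. Thus guarantees for the marginals in expectation, or with higher confidence, also pass to $\hat\rho$. With Lemma~\ref{upper}(c) the complexities become exactly $\Theta(D/\delta)$ and $\Theta(D/\epsilon^2)$. This gain comes from the newer tomography algorithm, and the proof in \cite{GY22} would benefit equally.
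\end{rem}

\subsection{Multipartite quantum Markov chain}

Let $m\ge3$. We call a state $\rho$ on $\cH_1\ten\cdots\ten\cH_m$ a Markov chain if
\begin{equation}\label{eq:long}
I(1\cdots i-1:i+1\,|\,i)_\rho=0\qquad\text{for }2\le i\le m-1 .
\end{equation}
Remark~\ref{def} checks that this covers the chains considered in \cite{GY22}.

\vspace{2mm}
\noindent\textbf{Theorem \ref{multi}} (explicit form).
\emph{An $m$-partite quantum Markov chain can be learned to infidelity $\delta$ from}
\[
O\Big(\frac{m\ln m}{\delta}\big(\max_i d_i^2d_{i+1}^2+\ln m\big)\Big)
\]
\emph{copies.}

\begin{proof}
Let $\rho$ and $\sigma$ satisfy \eqref{eq:long}. Applying Lemma~\ref{subadd} with $(A,B,C)=(1\cdots i-1,\ i,\ i+1)$ for $i=m-1,\dots,2$ gives
\[
J(\rho,\sigma)\le\sum_{i=1}^{m-1}J(\rho_{i,i+1},\sigma_{i,i+1}).
\]
Put $K=4m\log_2(2m)$, so that $2eK\le(2m)^4$. Suppose that $F(\rho_{i,i+1},\sigma_{i,i+1})\ge1-\eta$ for all $i$, where $0<\eta\le1/K$. Passing to tensor powers with $k=\lfloor1/(K\eta)\rfloor$, we get
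\[
1-F(\rho,\sigma)^k\le m\,h\Big(\frac1{2K}\Big)\le\frac{\log_2(2eK)}{8\log_2(2m)}\le\frac12 .
\]
As in Theorem~\ref{cont}, it follows that $1-F(\rho,\sigma)\le\frac1{k+1}\le K\eta$.

Now use Lemma~\ref{upper}(c) to estimate each $\rho_{i,i+1}$ to infidelity $\delta/(4K)$, with failure probability $1/(3m)$. As in \cite{GY22}, two batches of copies suffice, because the pairs with odd $i$ are disjoint and so are those with even $i$. This uses the stated number of copies.

Output a Markov chain $\hat\rho$ that minimizes the largest infidelity between its marginals and these estimates. By the union bound, all estimates succeed with probability at least $2/3$. In that case $1-F(\rho_{i,i+1},\hat\rho_{i,i+1})\le\delta/K$ for every $i$, and hence $1-F(\rho,\hat\rho)\le\delta$.
\end{proof}

\begin{rem}\label{def}
In \cite{GY22}, a chain is a state with $\rho=\omega_m$. Here $\omega_2=\rho_{1,2}$ and $\omega_{j+1}=\cN_j(\omega_j)$, where
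$\cN_j(Z)=\rho_{j,j+1}^{1/2}(\rho_j^{-1/2}Z\rho_j^{-1/2}\ten I_{j+1})\rho_{j,j+1}^{1/2}$.
To deduce \eqref{eq:long} by data processing, it is enough to show that $\omega_j=\rho_{1\cdots j}$ for all $j$.

By upward induction, $\omega_j$ has marginal $\rho_{j-1,j}$ on its last two sites. Suppose that $\omega_{j+1}=\rho_{1\cdots j+1}$ for some $j\ge3$. Then $\rho_{j-1,j,j+1}=\cN_j(\rho_{j-1,j})$ is a tripartite Markov chain. By \cite{HJPW}, there is a decomposition $\cH_j=\bigoplus_sL_s\ten R_s$ in which this state is $\bigoplus_sp_s\,\rho_{j-1,L_s}\ten\rho_{R_s,j+1}$. Substituting into the formulas for $\cN_{j-1}$ and $\cN_j$ gives
\[
\omega_j=\bigoplus_sY_s\ten\rho_{R_s},\qquad\omega_{j+1}=\bigoplus_sY_s\ten\rho_{R_s,j+1},
\]
for some operators $Y_s$ on $\cH_1\ten\cdots\ten\cH_{j-1}\ten L_s$. Hence $\omega_j=\tr_{j+1}\omega_{j+1}=\rho_{1\cdots j}$, and downward induction completes the check.
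\end{rem}

\end{document}
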